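# How Well Can a Sylvester Graphical Model Forecast Convection? A Sharp Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Hero forecast image sequences from a Sylvester precision matrix fitted by SG-PALM. They attribute its advantage over other Kronecker models to a link with the convection–diffusion equation. We determine the best error exponent that any such forecaster can have on that equation, whatever the estimator and the amount of training data.

We drive the equation by white noise, discretize it by central differences on a periodic $n\times n$ grid, and sample it exactly at integer times. The drift along each axis is a fixed $\epsilon>0$, the diffusivity $\theta$ tends to zero, and $n\ge1/\theta$. The optimal Sylvester mean squared error per pixel is of order $1/\theta$ for every fixed window. With unrestricted windows it is $\theta^{-\min(2\epsilon/\pi,1)+o(1)}$. A scalar autoregression that ignores space attains both rates, while an unstructured forecaster has bounded error.

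Two constructions locate the obstruction. A fully symmetric covariance model has bounded error. So does a Sylvester model with a long window, if the drift follows a single grid axis at speed below $\pi$.

## 1. Introduction

A video is a tensor, and its precision matrix is usually too large to estimate without structure. Three structures are in common use: the Kronecker product (KP; Tsiligkaridis et al., 2013), the Kronecker sum (KS; Kalaitzis et al., 2013; Greenewald et al., 2019), and the squared Kronecker sum, or Sylvester model (Wang et al., 2020). Wang and Hero (2021) introduced SG-PALM to fit the last of these. It forecast solar images better than the other two, and their Section 5.3 explains this through the equation

$$\partial_tu=\theta(\partial_1^2+\partial_2^2)u+\epsilon(\partial_1+\partial_2)u.\tag{1}$$

This raises a question that estimation theory does not answer: how good could the forecast become on data from (1) if the factors were chosen perfectly? Wang et al. (2022) compare Kronecker models numerically on data generated by differential equations. Greenewald et al. (2013) give Cramér–Rao bounds for Kronecker predictors, which measure estimation error under a correct model. In geostatistics, fully symmetric covariances are known to misrepresent transport (Gneiting, 2002; Stein, 2005), which motivates models built from stochastic advection–diffusion (Sigrist et al., 2015). We know of no earlier lower bound on the approximation error of Sylvester forecasts. Symmetry alone cannot supply a growing one, as we show.

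Our contributions concern the stochastic periodic model of Section 2.3, with $\theta\to0$ and $n\ge1/\theta$.

1. **A lower bound for all Sylvester forecasters.** It allows dense or indefinite symmetric factors and any window. For the drift in (1), it matches the exponent of a pixelwise autoregression. The KP, KS and Sylvester classes therefore have the same optimal exponent.
2. **A fully symmetric model with bounded error.** It uses four past frames.
3. **A positive definite Sylvester model with bounded error**, for drift along one axis at speed below $\pi$. The KP error is unbounded there, so the spatial factors can be very useful. Any fixed drift along the second axis makes the Sylvester error unbounded again.

## 2. Background and Notation

### 2.1 Notation

Let $m$ be normalized arc length on the unit circle. For $P$ analytic in the disc, write $P[\omega]=P(e^{i\omega})$ and $\|P\|^2=\int|P|^2\,dm$. A real polynomial is one with real coefficients. Lebesgue measure is written $|\cdot|$. Positive constants $c,C$ may depend on the drift and the observation noise, but not on $\theta$ or $n$.

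### 2.2 Tensor Graphical Forecasters

Let $y_1,\dots,y_p\in\mathbb R^{n^2}$ be consecutive frames. Partition a matrix $\Omega$ so that its second block corresponds to $y_p$. Following Wang and Hero (2021), the forecast is

$$\hat y_p=-\Omega_{22}^{-1}\Omega_{21}\,y_{1:p-1}.$$

Its risk is $R=n^{-2}\,\mathbb E\|y_p-\hat y_p\|_2^2$. The three classes are

$$\Omega_{\rm KP}=T\otimes\Psi_1\otimes\Psi_2,\qquad \Omega_{\rm KS}=T\oplus\Psi_1\oplus\Psi_2,\qquad \Omega_{\rm Syl}=(T\oplus\Psi_1\oplus\Psi_2)^2.$$

Here $T\in\mathbb R^{p\times p}$ and $\Psi_1,\Psi_2\in\mathbb R^{n\times n}$ are symmetric. We require only that $\Omega_{22}$ be invertible.

For a class $\mathcal C$, let $R_p^{\mathcal C}$ be the infimum of the risk, and let $R_\infty^{\mathcal C}=\inf_pR_p^{\mathcal C}$. These quantities bound from below the risk of any model in the class fitted on independent training data.

A forecaster is *pixelwise* if $\hat y_p=\sum_jh_jy_{p-j}$ with scalars $h_j$. Every KP forecaster is pixelwise. Conversely, each class contains every pixelwise forecaster. To see this, put $e=(-h_{p-1},\dots,-h_1,1)^\top$ and take the positive definite matrix $\Omega=(ee^\top+\operatorname{diag}(1,\dots,1,0))\otimes I$.

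### 2.3 The Stochastic Convection–Diffusion Equation

Let $S$ be the cyclic shift on $\mathbb R^n$. For $0<\theta\le1$ and $\epsilon_1,\epsilon_2\ge0$, put

$$A_i=\theta(S+S^\top-2I)+\tfrac{\epsilon_i}{2}(S-S^\top).$$

Let $U_t$ be the stationary solution of

$$dU_t=(A_1U_t+U_tA_2^\top)\,dt+dW_t$$

in the space of $n\times n$ matrices with zero sum, where $W$ is standard Brownian motion in that space. At integer times we observe $y_t=\operatorname{vec}(U_t)$ plus independent white noise of fixed variance $\sigma^2\ge0$.

Equation (1) corresponds to $\epsilon_1=\epsilon_2=\epsilon$. The state-space model of Wang and Hero has no forcing and uses an implicit time step. We add forcing to obtain a stationary law, and integrate exactly in time to avoid numerical damping.

Let $\mathbb K=(2\pi/n)\mathbb Z\cap(-\pi,\pi]$. The Fourier coefficients of $U_t$, indexed by $k\in\mathbb K^2\setminus\{0\}$, are uncorrelated first-order autoregressions. Their coefficients $\rho_k$ and innovation variances $v_k$ are

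$$\rho_k=e^{-\gamma_k+i\omega_k},\qquad v_k=\frac{1-e^{-2\gamma_k}}{2\gamma_k}\in[\tfrac1{17},1],$$

where

$$\gamma_k=\theta(4-2\cos k_1-2\cos k_2),\qquad \omega_k=\epsilon_1\sin k_1+\epsilon_2\sin k_2 .$$

Set $v_0=0$. A filter $P(z)$ in the lag variable $z$, applied to the $k$th coefficient of $y_t$, has output variance

$$J_k(P)=v_k\int\frac{|P(z)|^2}{|1-\rho_kz|^2}\,dm(z)+\sigma^2\|P\|^2.$$

Taking $P=1-\rho_kz$ shows that an unstructured forecaster has risk at most $1+2\sigma^2$.

## 3. The Sylvester Forecaster as a Family of Filters

Move a multiple of the identity from $T$ to $\Psi_1$, so that $T_{pp}=0$. Define

$$\tau(z)=\sum_{j=1}^{p-1}T_{p,p-j}z^j,\qquad \chi(z)=\sum_{j=1}^{p-1}(T^2)_{p,p-j}z^j.$$

If $\tau\ne0$, rescale all factors so that $\|\tau\|=1$. With $L=\Psi_1\oplus\Psi_2$ we have $\Omega_{\rm Syl}=T^2\otimes I+2T\otimes L+I\otimes L^2$. Along an eigenvector of $L$ with eigenvalue $\lambda$, the forecast error is therefore produced by the filter

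$$P_\lambda(z)=\frac{\lambda^2+2\lambda\tau(z)+1+\chi(z)}{1+\lambda^2}.\tag{2}$$

If $\tau=0$, then $\chi=0$ and (2) remains correct. For the KS model the filter is $P_\lambda=1+\tau/\lambda$.

The next lemma says that nothing is gained from spatial factors that are not circulant.

**Lemma 3.1.** For a Sylvester or KS forecaster with risk $R$, there are even functions $a,b:\mathbb K\to\mathbb R$ such that

$$n^{-2}\sum_kJ_k\big(P_{a(k_1)+b(k_2)}\big)\le R .$$

Thus one real number $a(k_1)+b(k_2)$ must tune the filter to all four frequencies $\pm\epsilon_1\sin k_1\pm\epsilon_2\sin k_2$.

## 4. Risk Analysis

Define

$$\beta_-=\min\Big\{\frac{2\min(\epsilon_1,\epsilon_2)}{\pi},1\Big\},\qquad \beta_+=\min\Big\{\frac{\epsilon_1+\epsilon_2}{\pi},1\Big\}.$$

**Theorem 4.1.** Fix $\epsilon_1,\epsilon_2>0$ and $\mathcal C\in\{\mathrm{KP},\mathrm{KS},\mathrm{Syl}\}$. As $\theta\to0$, uniformly over $n\ge1/\theta$:

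- **(a)** For each fixed $p\ge2$, $R_p^{\mathcal C}\asymp1/\theta$, with constants that may depend on $p$.
- **(b)** $\theta^{-\beta_-+o(1)}\le R_\infty^{\mathcal C}\le C\theta^{-\beta_+}$.

Pixelwise forecasters attain both upper bounds. In particular, for the drift in (1),

$$R_\infty^{\mathcal C}=\theta^{-\min(2\epsilon/\pi,\,1)+o(1)}.$$

Part (a) covers the 13-frame window used by Wang and Hero. At any fixed window, the best Sylvester model improves on persistence, $\hat y_p=y_{p-1}$, by at most a constant factor.

In part (b), $\beta_+$ is the fraction of the frequency circle occupied by the $\omega_k$. The upper bound is the classical mechanism for predicting a band-limited process in noise (compare Lapidoth, 2005). The new statement is the lower bound: for equal drifts, no choice of spatial factors reduces this exponent.

## 5. Physical Interpretation

One might attribute Theorem 4.1 to the inability of symmetric factors to distinguish left from right. That explanation is insufficient.

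**Proposition 5.1.** Average the true space–time covariance over the reflections of the two spatial axes. The best linear predictor under this fully symmetric covariance, with $p=5$, has true risk at most $20+70\sigma^2$ for all $n,\theta,\epsilon_1,\epsilon_2$.

Nor is convection itself the obstruction.

**Theorem 5.2.** Let $0<\epsilon_1<\pi$ and $\epsilon_2=0$. Then $R_\infty^{\rm Syl}\le C$ for all $n$ and $\theta$, and this bound is attained with $T\oplus\Psi_1\oplus\Psi_2\succ0$. In contrast, $R_\infty^{\rm KP}\asymp\theta^{-\epsilon_1/\pi}$ as $\theta\to0$ with $n\ge1/\theta$.

So, for drift components below $\pi$, the optimal Sylvester risk stays bounded exactly when the drift is parallel to a grid axis or zero. The zero case follows from persistence (Appendix B.1).

## 6. Conclusion

On the stochastic periodic version of (1) with weak diffusion, no estimator can give the Sylvester forecaster a better error exponent than a pixelwise autoregression. For axis-aligned drift at speed below $\pi$, the same class has bounded error.

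These results concern approximation error. They leave room for constant-factor and finite-sample advantages, such as those reported on solar data. We have not made the $o(1)$ term explicit, and the exact Sylvester exponent for unequal positive drifts remains open when $\beta_-<1$.

# Appendix

- Section A reduces the risk to two integrals.
- Section B proves Theorem 4.1.
- Section C proves the results of Section 5.

We use three classical facts (see Garnett, 1981).

- **Szegő's theorem.** For integrable $f>0$, the infimum of $\int|P|^2f\,dm$ over polynomials with $P(0)=1$ is $\exp\int\log f\,dm$. Real polynomials suffice if $f$ is even.
- **Outer functions.** For bounded real $V$ on the circle, there is a bounded analytic $W$ with boundary modulus $e^V$ and $W(0)=\exp\int V\,dm$.
- **Subharmonicity.** For bounded analytic $h$, both $\log|h|$ and $|h|^2$ are at most the Poisson integrals of their boundary values.

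## A. Reduction of the Risk

**Proof of Lemma 3.1.** Let $(a_i,u_i)$ and $(b_j,u_j')$ be real orthonormal eigensystems of $\Psi_1$ and $\Psi_2$. Let $f_l$, $l\in\mathbb K$, be the Fourier basis. Put $\pi_l(i)=|\langle u_i,f_l\rangle|^2$, and define $\pi'_l$ likewise. These are probability vectors, and they are unchanged under $l\mapsto-l$ because the eigenvectors are real.

Distinct Fourier coefficients are uncorrelated, so

$$R=n^{-2}\sum_k\sum_{i,j}\pi_{k_1}(i)\,\pi'_{k_2}(j)\,J_k(P_{a_i+b_j}).$$

For each pair $\{l,-l\}$, set $a(\pm l)=a_i$ with probability $\pi_l(i)$. Draw $b$ independently in the same way. The average in the lemma has expectation $R$, so it is at most $R$ for some outcome. ∎

**Lemma A.1.** Let $0<w\le\min(\epsilon_1,\epsilon_2)$ and $n\ge\max(5,1/\theta)$. For a Sylvester or KS forecaster with risk $R$, replace $\tau(z),\chi(z)$ by $\tau(e^{-\theta}z),\chi(e^{-\theta}z)$. Then there are even step functions $a,b$ on $[-w,w]$ such that, with $\lambda=a(x)+b(y)$,

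$$\iint_{[-w,w]^2}\|P_\lambda\|^2\,dx\,dy\le CR,\qquad \iint_{[-w,w]^2}|P_\lambda[x+y]|^2\,dx\,dy\le C\theta R .$$

**Proof.** Obtain $k_1(x)$ by rounding $\arcsin(x/\epsilon_1)$ away from zero to $\mathbb K$, and define $k_2(y)$ likewise. These maps are odd, their fibres have length at most $C/n$, and $k=(k_1(x),k_2(y))\ne0$ almost everywhere.

The point $z_0=e^{-\theta-i(x+y)}$ satisfies $|z_0-\bar\rho_k|\le C\theta$. On the unit circle $|z-z_0|\ge\theta/2$, so $|1-\rho_kz|=|z-\bar\rho_k|\le C|z-z_0|$. Subharmonicity gives

$$|P(z_0)|^2\le2\theta\int\frac{|P|^2}{|z-z_0|^2}\,dm\le C\theta J_k(P).$$

Also $\|P\|^2\le CJ_k(P)$, dilation does not increase norms, and $|P(\bar z_0)|=|P(z_0)|$ for real $P$. Integrate these bounds and apply Lemma 3.1. ∎

## B. Proof of Theorem 4.1

After the upper bounds, the proof has three parts.

1. A function whose translates agree up to constants, for a set of shifts of positive measure, is nearly affine.
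2. Consequently, a successful family of filters yields one function $F[\omega]+|\omega|g[\omega]$ that is small on most of $[-2w,2w]$.
3. A harmonic measure estimate shows that the non-analytic term $|\omega|g[\omega]$ cannot improve the exponent.

### B.1 Upper Bounds

Since $\sin^2s\le2-2\cos s$, we have $\omega_k^2\le(\epsilon_1^2+\epsilon_2^2)\gamma_k/\theta$. For $k\neq0$, persistence therefore satisfies

$$J_k(1-z)=v_k+\frac{|1-\rho_k|^2}{2\gamma_k}+2\sigma^2\le5+2\sigma^2+\frac{\epsilon_1^2+\epsilon_2^2}{2\theta}.$$

This proves the upper bound in (a), and in (b) when $\beta_+=1$.

Now let $0<\beta_+<1$. A pixelwise filter $P$ has risk $\int|P|^2f\,dm$, where

$$f=\sigma^2+n^{-2}\sum_kv_k|1-\rho_kz|^{-2}.$$

Put $\tilde f=|1-z|^2f$. Then $\int\log\tilde f\,dm=\int\log f\,dm$, and $\int\tilde f\,dm\le C/\theta$ by the bound for persistence.

On the arc $|\omega|\le\pi\beta_+$, Jensen's inequality bounds the integral of $\log\tilde f$ by $\beta_+\log(C/\theta)$. At distance $d$ from this arc, $\tilde f\le C/d^2$, so the rest of the circle contributes at most $C$. Szegő's theorem gives risk at most $C\theta^{-\beta_+}$. This argument also allows $\epsilon_2=0$.

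### B.2 A Stability Lemma

From now on, all objects depend on the index of a sequence, and we pass to subsequences freely. Constants do not depend on the index.

A set is *large* if its measure is bounded below along the sequence. On a bounded domain, $f=O_P(r)$ means that for every $\delta>0$ there is $C$ with $|\{|f|>Cr\}|\le\delta$ throughout the sequence. We use the following elementary rules.

- **(R1)** Such bounds can be added and multiplied. They survive translations, and composition with a fixed map that sends Lebesgue measure to an absolutely continuous measure. Sets of vanishing measure can be ignored.
- **(R2)** If $f(x,\omega)=O_P(r)$, then any large set contains an $\omega$, depending on the index, with $f(\cdot,\omega)=O_P(r)$. This follows from Markov's inequality with $\delta$ proportional to $4^{-j}$, $j\ge1$. Also, if $f$ and $r$ depend only on $\omega$, a bound on a set with uniformly large $\omega$-fibres gives the same bound in $\omega$ alone.
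- **(R3)** If $r$ is a number, an affine function that is $O(r)$ on a large set is $O(r)$ on bounded sets.

The next lemma adapts the stability argument of Hyers (1941) to exceptional sets, in the spirit of Blum et al. (1993).

**Lemma B.1.** Let $I$ be a large interval and $\Xi$ a large set, both in $[-2\pi,2\pi]$. Let $r>0$ be a number and $f$ a real step function. Suppose that, for real measurable $f_1,f_2$,

$$f(x)=f_1(x-\omega)+f_2(\omega)+O_P(r)\quad\text{on }I\times\Xi .$$

- **(i)** Then $f$ equals an affine function plus $O_P(r)$ on $I$.
- **(ii)** If instead the hypothesis holds modulo $\Delta\mathbb Z$ with $f_2=0$, then for any sequence of shifts $d$, $\operatorname{dist}(f(x+d)-f(x),\Delta\mathbb Z)=O_P(r)$ on $I\cap(I-d)$.

**Proof.** Let $|\Xi|\ge2\kappa$ and fix $\delta>0$. After discarding half of $\Xi$, we may assume that for every $\omega\in\Xi$ the error is at most $Cr$ outside a set of $x$ of measure $\delta$.

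Take an integer $N>8\pi/\kappa$ and any $|d|\le|I|$. The translates $\Xi+jd/N!$, $0\le j\le N$, lie in an interval of length $8\pi$, so two of them meet. Hence $e=jd/N!$ equals $\omega'-\omega$ for some $1\le j\le N$ and $\omega,\omega'\in\Xi$.

It follows that $f(x+e)-f(x)$ is within $2Cr$ of $f_2(\omega')-f_2(\omega)$, outside measure $2\delta$. Adding $N!/j$ equal steps gives a number $\psi(d)$ with

$$|f(x+d)-f(x)-\psi(d)|\le r':=2N!\,Cr$$

on $I\cap(I-d)$, outside measure $\delta':=2N!\,\delta$. The same argument modulo $\Delta\mathbb Z$, with $\psi=0$, proves (ii).

For (i), let $l=|I|/2$ and take $\delta'<l/3$. Choosing $x$ outside three exceptional sets shows that

$$|\psi(d+d')-\psi(d)-\psi(d')|\le3r'\qquad(d,d'\ge0,\ d+d'\le l).$$

Put $s=\psi(l)/l$ and $\tilde\psi(d)=\psi(d)-sd$. Then $M=\sup_{[0,l]}|\tilde\psi|$ is finite, because $f$ is bounded. Doubling gives $|\tilde\psi(d)|\le(M+3r')/2$ for $d\le l/2$. For $d>l/2$, we have $|\tilde\psi(d)|\le|\tilde\psi(l-d)|+3r'$. Thus $M\le9r'$.

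Using two half steps, each increment of $f(x)-sx$ by a given shift is at most $20r'$ outside measure $2\delta'$. By Fubini's theorem, $f(x)-sx$ is within $20r'$ of a constant outside measure $4\delta'$. By (R3), the affine functions obtained for different small $\delta$ differ by $O(r)$. ∎

### B.3 Rigidity of the Filter Family

**Proposition B.2.** Fix $0<w<\pi/2$, and let $\eta\to0$ and $B\ge1$. Let $P_\lambda$ be either the KS filters or the filters (2) with $\|\tau\|\le1$, where $\tau,\chi$ are real polynomials vanishing at $0$. Let $a,b$ be even step functions and $\lambda=a(x)+b(y)$. Suppose that on $[-w,w]^2$,

$$\|P_\lambda\|=O_P(B),\qquad P_\lambda[x+y]=O_P(\eta).$$

Then for every $\xi>0$, along a subsequence, there are real polynomials $F,g$ and a set $\Gamma\subset[-2w,2w]$ with $|\Gamma|\ge4w-\xi$ such that

$$\begin{gathered}F(0)\ge c,\qquad\|F\|=O(B),\qquad\|g\|=O(\sqrt\eta),\\ F[\omega]+|\omega|g[\omega]=O(\eta)\ \text{ on }\Gamma,\qquad g[\omega]=O(\eta)\ \text{ on }\Gamma\cap[-w,w].\end{gathered}\tag{3}$$

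**Proof.** It suffices to treat small $\xi$ and to lose measure at most an absolute multiple of $\xi$.

Call $(x,y)$ a *mode*, with value $\lambda(x,y)$ and frequencies $\omega=x+y$, $\omega'=x-y$. In frequency coordinates, the modes fill the diamond $|\omega|+|\omega'|\le2w$. Since $b$ is even, $P_\lambda=O_P(\eta)$ at both frequencies.

**Step 1: a common scale, and the KS case.** Two modes $(\omega_1,\omega_1')$ and $(\omega_2,\omega_2')$ are linked through $(\omega_1,\omega_0)$ and $(\omega_2,\omega_0)$. Here $\omega_0$ is uniform subject to $|\omega_0|\le2w-\max(|\omega_1|,|\omega_2|)$. Consecutive modes in this chain share a frequency, and (R1) applies to each of them.

In the KS case, modes sharing a frequency have $\lambda/\lambda'=1+O_P(\eta)$. By the chain, so do two independent modes. Use (R2) to select a value $\lambda_0$ with $\lambda/\lambda_0=1+O_P(\eta)$ and $\|P_{\lambda_0}\|=O(B)$. Then

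$$P_{\lambda_0}[\omega]=1+\frac{\lambda}{\lambda_0}\big(P_\lambda[\omega]-1\big)=O_P(\eta),$$

and (3) holds with $F=P_{\lambda_0}$ and $g=0$.

Now consider (2). If $|P_\lambda[\omega]|$ and $|P_{\lambda'}[\omega]|$ are at most $1/4$, subtracting the numerators gives

$$\lambda^2\le\lambda'^2+2|\tau[\omega]|(|\lambda|+|\lambda'|)+\tfrac14(2+\lambda^2+\lambda'^2).$$

Since $\tau[\omega]=O_P(1)$, the chain shows that $(1+|\lambda|)/(1+|\lambda'|)=O_P(1)$ for independent modes.

Let $M\ge1$ be a median of $1+|\lambda|$. Divide $a,b,\tau$ by $M$, and divide the numerator of (2) by $M^2$. We obtain $Q_\lambda=\lambda^2+2\lambda\tau+q$, with $q$ a real polynomial, $\|\tau\|\le1$, and

$$Q_\lambda[x\pm y]=O_P(\eta),\quad\lambda=O_P(1),\quad\|Q_\lambda\|=O_P(B),\quad0<1/Q_\lambda(0)=O_P(1).\tag{4}$$

Let $Z(\omega)$ consist of the real parts of the two roots of $\lambda\mapsto Q_\lambda[\omega]$. This quadratic is monic, so

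$$\operatorname{dist}\big(\lambda(x,y),Z(x\pm y)\big)=O_P(\sqrt\eta).\tag{5}$$

**Step 2: one of $a,b$ is constant up to $O_P(\sqrt\eta)$.**

*The modes have few values.* Fix $\delta>0$. Choose $C$ so that both distances in (5) are at most $C\sqrt\eta$ outside measure $\delta$, and call those modes good. Call a number *popular* if it lies within $3C\sqrt\eta$ of $Z(\omega')$ for a set of $\omega'\in[-2w,2w]$ of measure at least $\delta$.

Fix $\omega$ and a point of $Z(\omega)$. Consider the good modes $(\omega,\omega')$ whose values lie within $C\sqrt\eta$ of that point. If their $\omega'$ fill measure at least $\delta$, all their values are popular. Hence the modes with unpopular values have measure $O(\delta)$.

A maximal $7C\sqrt\eta$-separated set $\mathcal V$ of popular numbers has at most $8w/\delta$ elements, because each $Z(\omega')$ is within $3C\sqrt\eta$ of at most two of them. Outside measure $O(\delta)$, every value is within $7C\sqrt\eta$ of $\mathcal V$.

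*Two nonconstant factors have a common jump.* Call $d$ a *jump* of $f$ if $|f(x+d)-f(x)|\ge K\sqrt\eta$ on a large set, for some $K\to\infty$. Suppose the claim of this step fails on every subsequence. By Fubini's theorem, along a subsequence $a$ and $b$ have jumps $d_a$ and $d_b$. Half of a jump is a jump, so we may take $d_a,d_b\in[0,w]$.

A step of length $d_a$ inside $[-w,w]$ splits into steps $d_b$ and $d_a-d_b$, in an order that stays inside $[-w,w]$. Thus at least two of the three shifts $d_a,d_b,|d_a-d_b|$ are jumps of $a$. The same holds for $b$, so they have a common jump $d$.

By evenness, reflection reverses the sign of an increment. So for some $K\to\infty$, both of the following sets are large:

$$X=\{x:a(x+d)-a(x)\ge K\sqrt\eta\},\qquad Y=\{y:b(y-d)-b(y)\ge K\sqrt\eta\}.$$

*A common jump is impossible.* By the first part of this step, there are $v,v'\in\mathcal V$ and a large set $\mathcal S\subset X\times Y$ on which

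$$\lambda(x,y)=v+O(\sqrt\eta),\qquad\lambda(x+d,y-d)=v'+O(\sqrt\eta),$$

and both values are within $O(\sqrt\eta)$ of $Z(x+y)$. Put $\Delta=v'-v$. The increments of $a$ and $b$ are each at least $K\sqrt\eta$, and they sum to $\Delta+O(\sqrt\eta)$. Hence

$$\operatorname{dist}\big(a(x+d)-a(x),\Delta\mathbb Z\big)\ge(K-O(1))\sqrt\eta\quad\text{on }\mathcal S.\tag{6}$$

Also $\Delta/\sqrt\eta\to\infty$. So on $\mathcal S$, the two points of $Z(x+y)$ are $v+O(\sqrt\eta)$ and $v'+O(\sqrt\eta)$.

Delete from $\mathcal S$ thin strips where $x$, $x+d$, $y$ or $y-d$ is near $\pm w$. Then restrict it to a sufficiently small square $I_0\times I_1$ in which it remains large. This ensures that $I=I_0+[0,d]$ lies in $[-w,w]$, and that $\omega-x\in[-w,w]$ for all $x\in I$ and $\omega\in I_0+I_1$.

Let $\Xi$ be a large set of sums $x+y$ with $(x,y)\in\mathcal S$. By (5),

$$a(x)=v-b(\omega-x)+O_P(\sqrt\eta)\pmod{\Delta\mathbb Z}\quad\text{on }I\times\Xi.$$

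Lemma B.1(ii) now contradicts (6).

**Step 3: the inner frequencies.** After exchanging $a,b$ if necessary and moving a constant between them, $b=O_P(\sqrt\eta)$. By (5), $\operatorname{dist}(a(x),Z(\omega))=O_P(\sqrt\eta)$ for $(x,\omega)\in[0,w]^2$. By (R2) and evenness, $a$ is within $O_P(\sqrt\eta)$ of a set $\{\lambda_1,\lambda_2\}$.

Partition $[-w,w]$ into symmetric sets $E_1,E_2$ according to the nearer of these two numbers. Along a subsequence, one of two cases holds.

- *One cluster:* after relabelling, $a=\lambda_1+O_P(\sqrt\eta)$. We then reset $E_1=[-w,w]$ and $E_2=\varnothing$.
- *Two clusters:* both sets are large, and $D=|\lambda_1-\lambda_2|$ satisfies $D/\sqrt\eta\to\infty$.

Put $F_i=Q_{\lambda_i}$, $G_i=2(\lambda_i+\tau)$ and $u_i=\lambda-\lambda_i$. Since $Q_\lambda=F_i+u_iG_i+u_i^2$, (4) gives

$$F_i[x+y]+u_iG_i[x+y]=O_P(\eta)\quad\text{for }x\in E_i.\tag{7}$$

For each large $E_i$, it also gives

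$$\|G_i\|=O(1),\qquad\|F_i\|=O(B),\qquad F_i(0)\ge c.\tag{8}$$

Both statements survive a change of $\lambda_i$ by $O(\sqrt\eta)$.

We claim that, after such a change, there are a fixed $x_1\in[0,w]$ and numbers $0<s_0\le\sqrt\eta$ with the following properties.

- **(P1)** $u_1=O_P(s_0)$ for $x\in E_1$.
- **(P2)** $s_0G_1[\omega]=O(\eta)$ on $[0,w+x_1]$, outside measure $2\xi$.
- **(P3)** $|[x_1,w]\setminus E_1|\to0$, and $E_1\cap[x,w]$ is large for each fixed $x<w$.

*One cluster.* Take $x_1=0$ and $r(\omega)=\min(\sqrt\eta,\eta/|G_1[\omega]|)$. By (7), $u_1=\Lambda(x+y)+O_P(r(x+y))$. Here $\Lambda=0$ where $r=\sqrt\eta$, and $\Lambda=-\operatorname{Re}(F_1/G_1)$ elsewhere.

Choose $s_0$ so that, within $[0,w-\xi]$, the set $\Xi=\{r\le s_0\}$ has measure at least $\xi$ and $\{r<s_0\}$ has measure at most $\xi$. Lemma B.1(i) makes both $a$ and $b$ affine up to $O_P(s_0)$ on $[-\xi,w]$. Evenness on $[-\xi,\xi]$ forces both slopes to be $O(s_0)$. Thus $a$ and $b$ are constant up to $O_P(s_0)$.

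Move $\lambda_1$ to the sum of these two constants. This changes $G_1$ by $O(\sqrt\eta)$, and (P1)–(P3) follow.

*Two clusters.* We may assume that the measures $1_{E_i}dx$ converge weakly. Label them so that the first limit has $w$ in its support. Let $x_1>0$ be the largest point in the support of the second. This gives (P3).

For $0\le\omega<w+x_1$, the line $x+y=\omega$ meets both clusters in large sets, locally uniformly in $\omega$. Take values $\lambda,\lambda'$ from the two clusters on this line. Subtraction in (4) gives $(\lambda-\lambda')(\lambda+\lambda'+2\tau[\omega])=O_P(\eta)$. Hence $\lambda_1+\lambda_2+2\tau[\omega]=O_P(\sqrt\eta)$. Using conjugation for negative $\omega$, we get

$$|G_i[\omega]|=D+O_P(\sqrt\eta)\quad\text{for }|\omega|\le w+x_1 .$$

Put $s_0=\eta/D$, which gives (P2). With $\Lambda_i=\lambda_i-\operatorname{Re}(F_i/G_i)$, (7) becomes

$$a(x)+b(y)=\Lambda_i(x+y)+O_P(s_0)\quad\text{for }x\in E_i,\ |x+y|\le w+x_1 .$$

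For $x$ in the large set $E_2\cap[0,x_1]$, this covers all $y\in[-w,w]$. Apply Lemma B.1(i) to $b$, with shifts $\Xi=-(E_2\cap[0,x_1])$. Together with evenness, it makes $b$ constant up to $O_P(s_0)$.

Now take $i=1$ and select one frequency in $[0,w]$ by (R2). This makes $a$ constant on $E_1$ up to $O_P(s_0)$. Recentring $\lambda_1$ gives (P1) and preserves (P2).

In both cases, (7) and (P1)–(P3) imply

$$F_1[\omega]=O(\eta),\quad s_0G_1[\omega]=O(\eta)\quad\text{on }[0,w+x_1],\text{ outside measure }4\xi.\tag{9}$$

Indeed, for $0\le\omega\le2w-\xi$, the line $x+y=\omega$ contains a mode for every $x$ in the large set $E_1\cap[w-\xi,w]$.

**Step 4: the outer frequencies.** We find an affine function $\ell$, with coefficients $O(s_0)$, such that $F_1+\ell G_1$ is small on most of $[0,2w]$. If $w+x_1\ge2w-\xi$, take $\ell=0$.

Otherwise, note that $x+y>w+x_1$ implies $x>x_1$. By (P3), both (7) with $i=1$ and (P1) hold on this entire triangle. As before, we have there

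$$u_1=\Lambda(x+y)+O_P(r(x+y)),\qquad r(\omega)=\min(s_0,\eta/|G_1[\omega]|),$$

for a real function $\Lambda$.

Partition $[w+x_1,2w-\xi]$ into finitely many fixed intervals $J$ of length at most $\xi/2$. Choose $r_J$ so that $\{r\le r_J\}$ occupies at least a fraction $\xi$ of $J$, and $\{r<r_J\}$ at most that fraction. Lemma B.1(i) makes $a$ and $b$ affine up to $O_P(r_J)$ on $I_J=[\max J-w,w]$.

Every line $x+y=\omega\in J$ meets $I_J^2$ in a segment of horizontal length at least $\xi/2$. On the segments with $r(\omega)\le r_J$, the sum $a+b$ is constant up to $O_P(r_J)$. So the two slopes differ by $O(r_J)$, and

$$u_1=\ell_J(x+y)+O_P(r_J)\quad\text{on }I_J^2$$

for an affine function $\ell_J$.

Let $\ell$ be the $\ell_J$ with the smallest $r_J$. All the squares $I_J^2$ contain $[w-\xi,w]^2$. By (R3) and (P1), $\ell-\ell_J=O(r_J)$ for every $J$, and $\ell=O(s_0)$.

Where $r(\omega)\ge r_J$ we have $r_J|G_1[\omega]|\le\eta$, so (7) gives $F_1[\omega]+\ell(\omega)G_1[\omega]=O_P(\eta)$. Together with (9), this shows that $F_1+\ell G_1=O(\eta)$ on $[0,2w]$ outside measure $O(\xi)$.

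Write $\ell(\omega)=\ell_0+s\omega$, and set $F=F_1+\ell_0G_1$ and $g=sG_1$. Conjugation handles negative frequencies. The remaining assertions of (3) follow from (8) and (9). ∎

### B.4 The Correction Does Not Improve the Exponent

The argument below follows the classical two-constants method. The additional work is to control the term $|\omega|g$.

**Lemma B.3.** Let $0<w<\pi/2$, $\beta=2w/\pi$, and

$$\frac{\beta}{2(1-\beta)}\le\mu<\frac{\beta}{1-\beta}.$$

If $\xi$ is sufficiently small, no sequence with $\eta\to0$ and $|\Gamma|\ge4w-\xi$ satisfies (3) with $B=\eta^{-\mu}$.

**Proof.** Let $W$ be the outer function with modulus $1/\eta$ on $\Gamma$ and $\eta^\mu$ elsewhere. Since $\beta-\mu(1-\beta)>0$, for small $\xi$ we have $W(0)\ge\eta^{-c}$.

Put $h=gW$. The mean value property and (3) give

$$F(0)W(0)=O(1)-\frac1{2\pi}\int_{-\pi}^{\pi}|\omega|\,h[\omega]\,d\omega.\tag{10}$$

The last integral depends only on the values of $h$ on the real diameter. The Fourier coefficients of $|\omega|$ are $\pi/2$ at zero, $-2/(\pi j^2)$ at odd $j$, and zero otherwise. Therefore

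$$\frac1{2\pi}\int_{-\pi}^\pi|\omega|h[\omega]\,d\omega=\frac\pi2h(0)-\frac1\pi\int_0^1\big(h(s)-h(-s)\big)\log\frac1s\,\frac{ds}s.\tag{11}$$

On the circle, (3) implies $|h|\le C(1+|g|/\sqrt\eta)\,\eta^{-V}$, where

$$V(\omega)=\begin{cases}0,&|\omega|\le w,\\ 1/2,&w<|\omega|\le2w,\\ -1/2-\mu,&2w<|\omega|\le\pi.\end{cases}$$

For $-1<s<1$, the Poisson kernel is

$$\Pi_s(\omega)=\frac{1-s^2}{(1-s)^2+4s\sin^2(\omega/2)}.$$

The product $\Pi_s(\omega)\sin^2(\omega/2)$ increases on $[0,\pi]$. Hence

$$\frac{\int_w^{2w}\Pi_s}{\int_{2w}^\pi\Pi_s}\le\frac{\cot(w/2)-\cot w}{\cot w}=\frac1{\cos w}\le\frac1{1-\beta}\le1+2\mu .$$

This says that $\int V\Pi_s\,dm\le0$. Subharmonicity of $\log|h|$, followed by the Jensen and Cauchy–Schwarz inequalities, gives

$$|h(s)|\le C\int\Big(1+\frac{|g|}{\sqrt\eta}\Big)\Pi_s\,dm\le\frac{C}{\sqrt{1-|s|}}.$$

Use this bound in (11) for $h(0)$ and for $s\ge\eta$. For $s<\eta$, use $|h(s)-h(-s)|\le4s\|h\|=O(s\eta^{-1/2})$. Then (11) is $O(\log^2(1/\eta))$. The left side of (10) is at least $c\eta^{-c}$, a contradiction. ∎

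### B.5 The Lower Bounds

KP forecasters belong to the other two classes, so it suffices to treat KS and Sylvester forecasters.

**Part (a).** If the bound fails, there is a sequence with $\theta\to0$ and $\theta R\to0$. Fix a small $w$. By Lemma A.1, Proposition B.2 applies with $\eta=\sqrt{\theta R}$ and $B=1+\sqrt R$.

It gives polynomials $F$ of degree below $p$, with $F(0)\ge c$, that tend to zero uniformly on large subsets of $[-w,w]$. A subsequence of $F/\|F\|$ converges uniformly to a nonzero polynomial $F_\infty$. The sets $\{|F_\infty|\le\delta\}$ then have measure bounded below as $\delta\to0$, which is impossible.

**Part (b).** If the bound fails, there is a sequence with $\theta\to0$ and $R\le\theta^{-\alpha}$ for some $0<\alpha<\beta_-$. Choose $w\le\min(\epsilon_1,\epsilon_2)$ with $\alpha<\beta=2w/\pi<1$. Put

$$\eta=\theta^{(1-\alpha)/2},\qquad\mu=\max\Big\{\frac{\alpha}{1-\alpha},\frac{\beta}{2(1-\beta)}\Big\}.$$

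By Lemma A.1, Proposition B.2 applies with $B=\eta^{-\mu}$. Its conclusion contradicts Lemma B.3. ∎

## C. Proofs for Section 5

**Proof of Proposition 5.1.** At wavenumber $k$, the predictor minimizes the average of the four quantities $J_{(\pm k_1,\pm k_2)}(P)$ over filters of degree at most four with $P(0)=1$. It uses the same filter at all four wavenumbers, so its true risk is the average of these minima.

The real polynomial $P=\prod_{\pm,\pm}(1-\rho_{(\pm k_1,\pm k_2)}z)$ cancels each denominator. Comparing coefficients with those of $(1+z)^3$ and $(1+z)^4$ gives $J_{(\pm k_1,\pm k_2)}(P)\le20+70\sigma^2$. ∎

**Proof of Theorem 5.2.**

**Step 1: filters that vanish at the right frequencies.** Choose $0<\kappa<\cos^2(\epsilon_1/2)$. The function $4z/(1+z)^2$ omits $[1,\infty)$ in the disc and equals $1/\cos^2(\omega/2)$ at $z=e^{i\omega}$. So the principal root

$$\zeta(z)=\sqrt{1-\frac{4\kappa z}{(1+z)^2}}$$

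has positive real part in the disc. It extends analytically across the arc $|\omega|\le\epsilon_1$, where it takes values in $(0,1)$.

Let $\varphi$ be $(1-\zeta)/(1+\zeta)$, scaled so that $\|\varphi\|=1$. It is bounded, has real coefficients, vanishes at $0$, and is positive on that arc. For a large constant $M$, put

$$\tau=-\varphi,\qquad\chi=\varphi^2-M\varphi,\qquad\lambda(\omega)=\varphi[\omega]+\sqrt{M\varphi[\omega]-1}.$$

Then $\lambda(\omega)$ is real, even and greater than one on the arc. Also $\langle\tau,\chi\rangle=M-\langle\varphi,\varphi^2\rangle>0$.

The numerator of (2) is $(\lambda-\varphi)^2-(M\varphi-1)$, so $P_{\lambda(\omega)}$ vanishes at $e^{\pm i\omega}$. By boundedness and analyticity near the arc, $|P_{\lambda(\omega)}(z)|\le C|z-e^{-i\omega}|$ on the circle, uniformly for $|\omega|\le\epsilon_1$. Since $|z-e^{-i\omega_k}|\le2|1-\rho_kz|$, we obtain $J_k(P_{\lambda(\omega_k)})\le C$ for all $k$.

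**Step 2: realization by matrices.** Let $\Psi_1$ be the real symmetric circulant matrix with eigenvalues $\lambda(\epsilon_1\sin k_1)$, and let $\Psi_2=0$. Truncate $\tau,\chi$ at degree $p-1$ and rescale $\tau$ to norm one. For fixed $n$ and $\theta$, each $J_k$ is continuous in $\|\cdot\|$. So for large $p$, all $J_k$ are at most $C+1$, and $\langle\tau,\chi\rangle$ remains positive.

Regard $\tau,\chi$ as coefficient vectors, ordered by decreasing lag, and set

$$T=\begin{pmatrix}T_0&\tau\\\tau^\top&0\end{pmatrix},\qquad T_0=\chi\tau^\top+\tau\chi^\top-\langle\tau,\chi\rangle\tau\tau^\top+M'(I-\tau\tau^\top).$$

Since $T_0\tau=\chi$, this matrix produces the required filters.

The Schur complement of the last entry of $T+\lambda I$ is $T_0+\lambda I-\tau\tau^\top/\lambda$. Its quadratic form at $\tau$ is $\langle\tau,\chi\rangle+\lambda-1/\lambda>0$. For large $M'$ it is therefore positive definite at every eigenvalue $\lambda$ of $\Psi_1$. Hence $T\oplus\Psi_1\oplus\Psi_2\succ0$.

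**Step 3: the KP rate.** The upper bound is in Section B.1. For a pixelwise filter with risk $R$, the proof of Lemma A.1 in one variable gives, after dilation,

$$\int_{-\epsilon_1}^{\epsilon_1}|P[\omega]|^2\,d\omega\le C\theta R,\qquad\|P\|^2\le CR.$$

Subharmonicity, with Jensen's inequality on the arc and on its complement, yields

$$0=\log|P(0)|^2\le\frac{\epsilon_1}{\pi}\log(C\theta R)+\Big(1-\frac{\epsilon_1}\pi\Big)\log(CR).$$

Thus $R\ge c\,\theta^{-\epsilon_1/\pi}$. ∎
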